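# Cycles and chaos from size diversity in transient compartments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Arenzon and Peliti, in which cooperators and defectors are repeatedly sampled from an infinite pool, play the Prisoner's Dilemma in isolated compartments and are merged again. We allow the number of founders per compartment to have any distribution with a finite moment of order $b/c+1$, and ask which periods the dynamics can then have. The answer changes at two values of the benefit-to-cost ratio $b/c$. Up to an explicitly defined threshold, numerically $1.849$, the fraction of cooperators always converges. Between this threshold and $2$, suitable distributions give attracting cycles of period two, but no longer period is possible. For every $b/c>2$, a suitable distribution on just two sizes gives attracting cycles of every period, and chaos, as the maximal population of a compartment is varied. For Poisson sizes, in a joint limit of large compartments and large $b/c$, the dynamics reduces to the Ricker map. Cooperators can then persist as a majority in a region that linear stability assigns to defectors.

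## I. INTRODUCTION

A population that is repeatedly divided into small groups can retain cooperators even though they lose within every mixed group. The idea goes back to the haystack and trait-group models [1,2]. It has been tested with microbes and with replicating molecules [3,4], and developed in many models of growth and pooling [5–7]. The usual outcome of such an analysis is a list of equilibria and of the conditions for their stability.

Arenzon and Peliti [8] proposed a particularly economical model of this kind, in which growth inside a compartment is driven by the Prisoner's Dilemma and one cycle is described by an explicit one-dimensional map. From the stability of the two pure states they obtained four phases for Poisson-distributed compartment sizes, but only two for uniform sizes. Size diversity thus changes the dynamics qualitatively. Its effect on equilibria and on evolutionary branching has also been studied in other group games [9,10].

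Sustained oscillations are known in compartmentalized systems, both in experiments [11] and in models [12,13]. In those models the inoculum size is a second dynamical variable, fed back from the previous cycle. It is also known that discrete-time selection can be chaotic for suitable payoffs [14,15], and that the classical maps of population ecology [16,17] can be derived by distributing competitors at random over sites [18]. In the model of Ref. [8], however, the size distribution is fixed, defection always wins within a compartment, and the map for uniform sizes is monotone.

We ask how much dynamical complexity size diversity alone can create. We determine, for every $b/c>1$, the set of periods that occur as the size distribution and the maximal population vary, assuming only a moment condition. This set is $\{1\}$ up to a threshold $r_*\simeq1.849$, it is $\{1,2\}$ for $r_*<b/c\le2$, and it contains every positive integer for $b/c>2$. We then return to Poisson sizes and show that, for suitable large parameters, the phase attributed to defectors contains attractors on which cooperators are the majority.

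## II. TRANSIENT COMPARTMENTS

#### 1. Growth phase

We recall the model of Ref. [8], with a general size distribution. Cooperation has cost $c>0$ and benefit $b>c$, and we write
$$r=b/c,\qquad s=r-1 .$$
The pool contains a fraction $x$ of cooperators and $y=1-x$ of defectors. A compartment receives $n\ge1$ founders with probability $p_n$, so that its number $K$ of defectors is binomial with parameters $n$ and $y$. We assume throughout that $\sum_n p_nn^{r+1}<\infty$, which justifies differentiating the sums below term by term.

Inside a compartment, the fraction $\rho$ of cooperators and the population $N$ obey $\dot\rho=-c\rho(1-\rho)$ and $\dot N=(b-c)\rho N$. A compartment founded with $k\ge1$ defectors therefore ends with $n^rk^{-s}$ individuals, all defectors. A compartment with no defectors ends with $N_{\max}$ cooperators, where $N_{\max}$ is a positive real parameter.

Let $\varphi(k)=k^{-s}$ for $k\geq1$ and $\varphi(0)=0$. The average outputs, regarded as functions of $y$, are
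$$N_{\rm C}=N_{\max}G,\quad G=\sum_np_nx^n,\qquad N_{\rm D}=\sum_np_nD_n,\quad D_n=n^r\,\mathbb E\,\varphi(K).\tag{1}$$

#### 2. Coalescence phase

After merging, the fraction of cooperators is
$$x'=\frac{N_{\rm C}}{N_{\rm C}+N_{\rm D}}.\tag{2}$$
This is a continuous map of $[0,1]$ that fixes both endpoints and preserves the interior. In terms of the odds $w=y/x$, it becomes $w\mapsto f(w)$ with
$$f(w)=\frac{N_{\rm D}}{N_{\rm C}}=\frac{\sum_np_nx^nP_n(w)}{\sum_np_nx^n},\qquad P_n(w)=\frac{n^r}{N_{\max}}\sum_{k=1}^n\binom nk\frac{w^k}{k^s}.\tag{3}$$

Reference [8] also imposes a ceiling by replacing $N_{\rm D}$ with $\min(N_{\rm D},N_{\max})$. The map is then $\hat f=\min(f,1/G)$. Since $G\le x$, at every point
$$\text{either}\quad\hat f(w)=f(w)\quad\text{or}\quad1+w\le\hat f(w)<f(w).\tag{4}$$
Our results hold with or without this truncation.

For a single size $n$, both $f=P_n$ and $1/G$ are increasing, and every orbit is monotone. Any oscillation is therefore due to size diversity.

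We call the map *chaotic* if it has an absolutely continuous invariant probability measure with positive Lyapunov exponent. Three known facts about continuous maps $g$ of a compact interval into itself will be used, with $g^j$ denoting the $j$th iterate.

* If $g$ has no orbit of period two, every orbit converges to a fixed point (Coppel [19]).
* If $g^3(\xi)\le\xi<g(\xi)<g^2(\xi)$ for some $\xi$, then $g$ has orbits of all periods (Li and Yorke [20]).
* Suppose $g$ is $C^3$, its only critical point is a nondegenerate maximum, and its Schwarzian derivative is negative, that is, $2g'g'''-3(g'')^2<0$. If the critical point and both endpoints reach a repelling fixed point in finitely many steps, then $g$ is chaotic (Singer [21] and Misiurewicz [22]; see also Ref. [23]).

## III. RESULTS

The first threshold comes from large compartments that contain only a few defectors. Their number is then Poissonian, with some mean $v$, and the output is proportional to
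$$\phi(v)=e^{-v}\sum_{k\ge1}\frac{v^k}{k!\,k^s}.$$
The relative loss of output caused by crowding is
$$\kappa(v)=-\frac{v\phi'(v)}{\phi(v)}=v-\frac{\sum_{k\ge1}k^{1-s}v^k/k!}{\sum_{k\ge1}k^{-s}v^k/k!}.\tag{5}$$
We define
$$r_*=\sup\{r>1:\ \kappa(v)\le1\text{ for all }v>0\}.\tag{6}$$

The derivative of $\kappa(v)$ with respect to $r$ is the covariance of $k$ and $\ln k$ under the weights $k^{-s}v^k/k!$, which is positive. Hence $\kappa\le1$ everywhere exactly when $r\le r_*$. Moreover,
$$(1-\kappa)e^v\phi=2v+\sum_{k\ge2}\left[\frac{k+1}{k^s}-\frac{k}{(k-1)^s}\right]\frac{v^k}{k!}.$$
For $s\le1/2$ all the brackets are positive. For $s=1$ they equal $-1/[k(k-1)]$, so the series is negative for large $v$. By continuity in $r$, this proves $3/2\le r_*<2$. Summing the series numerically gives $r_*\simeq1.849$, with the maximum of $\kappa$ at $v\simeq7$. The numerical value is not used in the proofs.

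**Theorem 1.** *Consider Eq. (2), with or without truncation, for size distributions with $\sum_np_nn^{r+1}<\infty$.*

*(i) If $1<r\le r_*$, then for every distribution and every $N_{\max}$, every orbit converges to a fixed point.*

*(ii) If $r_*<r\le2$, then for every distribution and every $N_{\max}$, every orbit converges to a fixed point or to a cycle of period two. On any such cycle $x>2/3$. An attracting cycle of period two occurs for some $N_{\max}$ and some distribution on two sizes $\{1,n\}$.*

*(iii) If $r>2$, there is a distribution on two sizes $\{1,n\}$ with the following properties. For every $q\ge1$, some $N_{\max}$ gives an attracting cycle of period $q$. Some $N_{\max}$ gives a chaotic map with orbits of all periods.*

*In the examples of (ii) and (iii), $N_{\max}\ge n^r$, so no individual compartment exceeds the ceiling.*

### A. Convergence to fixed points

The two points of a cycle of period two have the same value of $wf(w)$. A standard way to exclude such cycles [24] is thus to show that $wf(w)$ is strictly increasing. We do so for $r\le r_*$ by comparing binomial and Poisson sampling.

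For a random variable $Z$ with values in $\{0,1,\dots\}$, let
$$\mathcal R(Z)=\frac{\mathbb E(Z+1)^{-s}}{\mathbb E(Z+1)^{-r}}.$$
Take $n\ge2$. Let $\tilde K$ be binomial with parameters $n-1$ and $y$, and let $\Pi$ be Poissonian with the same mean $v=(n-1)y$. Shifting the summation index in Eqs. (1) and (5) gives
$$\frac{d\ln D_n}{d\ln w}=\mathcal R(\tilde K)-ny,\qquad\kappa(v)=v-\mathcal R(\Pi).\tag{7}$$

With $\tau(\zeta)=-\ln(1-\zeta)$, Euler's integral gives, for $\nu>0$,
$$\mathbb E(Z+1)^{-\nu}=\frac1{\Gamma(\nu)}\int_0^1\tau^{\nu-1}\,\mathbb E(1-\zeta)^Z\,d\zeta.\tag{8}$$
Therefore $\mathcal R(Z)$ is $s$ times the average of $1/\tau$ under the density proportional to $\tau^s\,\mathbb E(1-\zeta)^Z$.

The ratio of the densities for $\tilde K$ and $\Pi$ is proportional to $[(1-y\zeta)e^{y\zeta}]^{n-1}$. This ratio and $1/\tau$ both decrease with $\zeta$, so their covariance is nonnegative. It follows that $\mathcal R(\tilde K)\ge\mathcal R(\Pi)$, and Eq. (7) yields
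$$\frac{d\ln D_n}{d\ln w}\ge-\kappa(v)-y\ge-1-y.$$
For $n=1$ the left side equals $x$, and the last bound holds strictly. Since it holds for every $D_n$, it holds for $N_{\rm D}$. On the other hand,
$$-\frac{d\ln G}{d\ln w}=y\,\frac{\sum_nnp_nx^n}{G}\ge y,$$
strictly unless $p_1=1$. Adding the two bounds gives $d\ln f/d\ln w>-1$.

Thus $wf(w)$ is strictly increasing, and so is $w\hat f(w)=\min(wf,w/G)$. There are no cycles of period two, and Coppel's theorem proves (i).

### B. Absence of longer periods

Above $r_*$, the product $wf(w)$ need not be monotone. For $r\le2$, however, a weaker property survives: *if $f'(u)\ge0$ at some $u>0$, then*
$$wf(w)>uf(u)\quad\text{for all }w>u,\tag{9}$$
$$wf(w)<uf(u)\quad\text{for all }0<w<u.\tag{10}$$
We prove these two inequalities and then deduce that they forbid every period beyond two. Throughout this subsection $1<r\le2$, so that $k\varphi(k)=k^{1-s}$ is nondecreasing and concave for $k\geq1$. In the first two steps, $A=f(u)$, and $x$ and $y$ are the fractions corresponding to $u$.

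#### 1. Proof of Eq. (9)

Define
$$S_n=P_n(u)-\frac{1+u}{n}P_n'(u).$$
The function $\sum_np_n(1+t)^{-n}[P_n(t)-A]$ vanishes at $t=u$, where its derivative is $Gf'(u)\ge0$. These two statements read
$$\sum_np_nx^n[P_n(u)-A]=0,\qquad\sum_np_nx^n\,n\,(A-S_n)\ge0.\tag{11}$$

Expanding the definition of $S_n$ gives
$$S_n=\frac{n^r}{N_{\max}}\left[-1+\sum_{k=1}^{n-1}\binom{n-1}{k}\left(\frac1{k^s}-\frac1{(k+1)^s}\right)u^k\right].$$
The bracket increases to infinity with $n$. Since $A>0$, there is an $n_0$ such that $S_n\le A$ for $n<n_0$ and $S_n>A$ for $n\ge n_0$.

Fix $w>u$, and set $\sigma=(1+u)/(1+w)<1$ and $\omega_n=(1-\sigma^n)/n$. The sequence $\omega_n=\int_\sigma^1t^{n-1}dt$ is positive and decreasing. Hence $(\omega_n-\omega_{n_0})(A-S_n)\ge0$ for all $n$, and Eq. (11) implies
$$\sum_np_nx^n(1-\sigma^n)(A-S_n)\ge\omega_{n_0}\sum_np_nx^n\,n\,(A-S_n)\ge0.\tag{12}$$

Next, $tP_n'(t)/(1+t)^n$ is proportional to the mean of $K\varphi(K)$ for a binomial with parameters $n$ and $t/(1+t)$. It is therefore nondecreasing in $t$. Using $(tP_n)'>tP_n'$, we obtain
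$$wP_n(w)-uP_n(u)>uP_n'(u)\int_u^w\left(\frac{1+t}{1+u}\right)^{n-1}dt=u\,[P_n(u)-S_n]\,(\sigma^{-n}-1).$$
Multiplying by $\sigma^n/u$ and rearranging,
$$\sigma^n\left[\frac wuP_n(w)-A\right]>[P_n(u)-A]+(1-\sigma^n)(A-S_n).$$
Multiply by $p_nx^n$ and sum over $n$. The right side is nonnegative by Eqs. (11) and (12). Since $\sigma x=1/(1+w)$, the left side is a positive multiple of $wf(w)/u-A$. This proves Eq. (9).

#### 2. Proof of Eq. (10)

We first show that, for all $0<\theta,y<1$,
$$\theta N_{\rm D}(\theta y)\le(2-\theta)N_{\rm D}(y),\tag{13}$$
$$\theta N_{\rm D}(\theta y)\le N_{\rm D}(y)-(1-\theta)\,yN_{\rm D}'(y).\tag{14}$$

A sample at frequency $\theta y$ is obtained from one at frequency $y$ by keeping each defector with probability $\theta$. Given $K=k\ge1$, the number $J$ of those kept is binomial, and its probabilities $\pi_j$ satisfy $(k-j)\theta\pi_j=(1-\theta)(j+1)\pi_{j+1}$. Dividing by $j$ and summing over $j\ge1$ gives
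$$k\theta\sum_{j\ge1}\frac{\pi_j}{j}=\theta\sum_{j\ge1}\pi_j+(1-\theta)\sum_{j\ge1}\frac{j+1}{j}\pi_{j+1}\le2-\theta.\tag{15}$$
Since $\varphi(j)\le k\varphi(k)/j$ for $1\le j\le k$, we have $\theta\,\mathbb E[\varphi(J)\mid k]\le(2-\theta)\varphi(k)$. Averaging over $k$ and $n$ proves Eq. (13).

For Eq. (14) we use $yD_n'(y)=n^r\,\mathbb E\{K[\varphi(K)-\varphi(K-1)]\}$. It suffices to check that, for $k\ge1$,
$$\theta\,\mathbb E[\varphi(J)\mid k]\le\varphi(k)+(1-\theta)\,k\,[\varphi(k-1)-\varphi(k)].\tag{16}$$
For $k=1$ this says $\theta^2\le\theta$. For $k\ge2$, let $\alpha+\beta j$ be the line that agrees with $j^{1-s}$ at $j=k-1$ and $j=k$. By monotonicity and concavity, $\alpha,\beta\ge0$ and $\varphi(j)\le\beta+\alpha/j$ for all integers $j\ge1$. By Eq. (15), the left side of Eq. (16) is at most $\beta+\alpha(2-\theta)/k$. The right side equals $\beta+\alpha/k+\alpha(1-\theta)/(k-1)$, which is no smaller. This proves Eq. (14).

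Now let $w<u$ correspond to the frequency $\theta y$ of defectors, so that $w/u<\theta$. Because $N_{\rm C}$ is convex,
$$N_{\rm C}(\theta y)\ge N_{\rm C}(y)-(1-\theta)\,yN_{\rm C}'(y).$$
Subtract $A$ times this inequality from Eq. (14). We have $N_{\rm D}(y)=AN_{\rm C}(y)$, and $f'(u)\ge0$ means $N_{\rm D}'(y)\ge AN_{\rm C}'(y)$. The result is $\theta N_{\rm D}(\theta y)\le AN_{\rm C}(\theta y)$, that is, $\theta f(w)\le A$. Equation (10) follows.

#### 3. Periodic orbits

Let $g$ be either $f$ or $\hat f$. Consider a periodic orbit of $g$ whose smallest and largest points are $w_-<w_+$.

Let $u$ maximize $f$ on $[w_-,w_+]$, so that $f(u)\ge w_+$. If $u>w_-$, then $f'(u)\ge0$. For $w\in[u,w_+]$, Eq. (9) gives $f(w)\ge uf(u)/w\ge u$, and hence $g(w)\ge u$ by Eq. (4). The orbit of $w_+$ could then never return to $w_-$. Therefore $u=w_-$ and $f(w_-)\ge w_+$.

Similarly, let $u$ minimize $f$ on $[w_-,w_+]$. By Eq. (4), $g=f$ at the predecessor of $w_-$, so $f(u)\le w_-$. If $u<w_+$, then $f'(u)\ge0$. For $w\in[w_-,u]$, Eq. (10) gives $g(w)\le f(w)\le uf(u)/w\le u$. The orbit of $w_-$ could then never reach $w_+$. Therefore $u=w_+$, and $g(w_+)=f(w_+)=w_-$.

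It remains to check that $g(w_-)=f(w_-)$. Let $x_\pm$ and $y_\pm$ correspond to $w_\pm$, and let $\delta=x_--x_+>0$. We have $wf(w)=yN_{\rm D}/(N_{\max}\,xG)$, and $G/x$ is nondecreasing in $x$. Equation (13) with $\theta=y_-/y_+$ then gives
$$1\le\frac{w_-f(w_-)}{w_+f(w_+)}\le(2-\theta)\frac{x_+^2}{x_-^2}=\frac{1+\delta/y_+}{(1+\delta/x_+)^2}.$$
This forces $2/x_+<1/y_+$, that is, $w_+<1/2$. By Eq. (4), the truncation is inactive on the orbit. Hence $g(w_-)=f(w_-)=w_+$, the period is two, and $x>2/3$ at both points.

In particular there is no orbit of period four. Coppel's theorem applied to the second iterate proves the convergence statement in (ii).

We also note that $f'<0$ at both points of a cycle of period two. Otherwise Eq. (9) or Eq. (10) would contradict $w_-f(w_-)=w_+f(w_+)$.

### C. Oscillations with two sizes

We now construct the examples. Take only the sizes $1$ and $n$, with
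$$p_n/p_1=\gamma,\qquad N_{\max}=\gamma n^{r+1}/a,$$
where $a,\gamma>0$. For $n\ge a/\gamma$ we have $N_{\max}\ge n^r$. In the variable $v=nw$, the map is
$$nf(v/n)=\frac{a\,\mathbb E\varphi(K)+ay/(\gamma n^r)}{x+\gamma x^n}\ \xrightarrow[n\to\infty]{}\ F(v)=\frac{a\,\phi(v)}{1+\gamma e^{-v}}.\tag{17}$$
Indeed, $x^n=(1+v/n)^{-n}$ and $\mathbb E\varphi(K)=x^n\sum_{k\geq1}\binom nk(v/n)^kk^{-s}$, and both converge locally uniformly for complex $v$. Equation (17) therefore holds with all derivatives, uniformly on compact sets of $v\ge0$ and $a>0$.

Let $r_*<r\le2$. Choose $v_0$ with $\kappa(v_0)>1$, and set $a=v_0/\phi(v_0)$. The map $a\phi$ is bounded above by a constant smaller than $a$ on $[0,a]$, and it fixes $v_0$ with slope $-\kappa(v_0)<-1$. It has no other positive fixed point, because $\phi(v)/v=\mathbb E(\Pi+1)^{-r}$ is strictly decreasing in the mean $v$ of $\Pi$.

Take $\gamma$ small and then $n$ large. The exact map $g(v)=nf(v/n)$ sends $[0,a]$ into $[0,a)$. It has a single fixed point $v_1$ in $[v_0/2,a]$, with slope below $-1$. The rational function $g^2(v)-v$ is positive just to the right of $v_1$ and negative at $a$. It thus changes sign from positive to negative at some $v_2\in(v_1,a)$, and $v_2$ has period two.

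By the last remark of Sec. III B, $g^2$ is increasing near $v_2$. Together with the sign change, this shows that the cycle is attracting. Part (ii) is proved.

### D. All periods and chaos

For $r>2$ we magnify the neighborhood of the maximum of $F$. Let $V$ be large, and set
$$\gamma=\frac{s\,e^V}{V},\qquad a=\frac{V+\mu+s}{\phi(V)},\qquad v=V+\eta.$$
Once $V$ and $n$ are fixed, the parameter $\mu$ changes only $N_{\max}$.

By Eq. (8),
$$\phi(v)=\frac v{\Gamma(r)}\int_0^1\tau^se^{-v\zeta}\,d\zeta.$$
Since $\tau\sim\zeta$ near zero, Watson's lemma shows that the $j$th moment of $\zeta$ under the weight $\tau^se^{-v\zeta}$ is asymptotic to $r(r+1)\cdots(r+j-1)\,v^{-j}$. Consequently $(\ln\phi)'\sim-s/v$, while the second and third derivatives of $\ln\phi$ are $O(v^{-2})$.

We can write $F(V+\eta)=Ve^{Q/V}$, where
$$Q=V\ln\Big(1+\frac{\mu+s}V\Big)+V\ln\frac{\phi(V+\eta)}{\phi(V)}-V\ln\Big(1+\frac{se^{-\eta}}V\Big).$$
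It follows that, as $V\to\infty$,
$$F(V+\eta)-V\ \longrightarrow\ T_\mu(\eta)=\mu-s\,(\eta+e^{-\eta}-1),\tag{18}$$
with three derivatives, uniformly on compact sets of $\eta$ and $\mu$.

The map $T_\mu$ is strictly concave and has its maximum $T_\mu(0)=\mu$ at the origin. Its Schwarzian is negative, since
$$2T_\mu'T_\mu'''-3(T_\mu'')^2=-s^2(2e^{-\eta}+e^{-2\eta}).$$
For $\mu>0$, concavity gives a unique negative fixed point $\xi_-$, with slope greater than $1$. For large $\mu$ it satisfies $\xi_-=-\ln\mu+O(1)$.

At $\mu_0=1/s$ we have $T_{\mu_0}^2(0)\ge\mu_0-s\mu_0^2/2>0$. In contrast,
$$T_\mu^2(0)\le(1-s)\mu+s.$$
Since $s>1$, there is a $\mu_1>\mu_0$ with $T^2_{\mu_1}(0)<\xi_-$. This is the step that requires $b/c>2$.

Fix a compact interval whose interior contains $[\xi_-,\mu]$ for all $\mu\in[\mu_0,\mu_1]$. Choose $V$ large and then $n$ large. By Eqs. (17) and (18), the exact maps $g_\mu$, written in the variable $\eta$, inherit the following properties on that interval for $\mu\in[\mu_0,\mu_1]$.

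* They have negative Schwarzian and a single critical point $\xi_0$, a nondegenerate maximum with $g_\mu(\xi_0)>\xi_0$.
* They have a repelling fixed point $\xi_-<\xi_0$, depending continuously on $\mu$.
* They satisfy $g_\mu^2(\xi_0)>\xi_0$ at $\mu_0$ and $g_\mu^2(\xi_0)<\xi_-$ at $\mu_1$.

The rest is the usual argument for full unimodal families [23]. Let $\xi_{j+1}$ be the preimage of $\xi_j$ in $(\xi_-,\xi_0)$. The points $\xi_0>\xi_1>\xi_2>\cdots$ lie above $\xi_-$ and depend continuously on $\mu$. For every $j\ge0$, the intermediate value theorem gives a $\mu$ with $g_\mu^2(\xi_0)=\xi_j$. The critical point then has period exactly $j+2$, and its cycle is attracting. Period one is obtained at $\mu=0$, where the attracting fixed point of $T_0$ persists.

There is also a $\mu$ with $g_\mu^2(\xi_0)=\xi_-$. The interval $[\xi_-,g_\mu(\xi_0)]$ is then mapped onto itself, and its endpoints and critical point all reach the repelling point $\xi_-$. The map is therefore chaotic. The Li–Yorke condition holds at $\xi_1$, so all periods are present. This completes the proof of Theorem 1.

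Another limit, not needed for the proof, gives a familiar meaning to the value $2$. Set $N_{\max}=n^r$ and $p_1/p_n=Bn^{-s}$, and let $n\to\infty$ at fixed $0<x<1$. Then $n^s\,\mathbb E\varphi(K)\to y^{-s}$, and the odds $\chi=x/y$ of cooperators obey
$$\chi\mapsto\frac{B\chi}{(1+\chi)^{b/c}}.$$
This is the Hassell map [17], whose positive equilibrium can lose stability only if the exponent exceeds $2$ [25]. The benefit-to-cost ratio thus measures how strongly cooperators are penalized for becoming common. The window $r_*<r\le2$ is invisible in this limit, because it is due to fluctuations in the small number of defectors in a large compartment.

## IV. POISSON-SIZE COMPARTMENTS

We return to the distribution of Ref. [8], $p_n=\lambda^n/[n!(e^\lambda-1)]$. The phase D of that work is the region in which $x=0$ is stable and $x=1$ is unstable, and it was interpreted as the complete absence of cooperators. These two local conditions do not exclude other attractors.

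**Theorem 2.** *Take Poisson sizes with $\lambda=r^2$ and $N_{\max}=e^{1/2}\lambda^{r+1}/L$, and let $z=r(1-x)$. As $r\to\infty$, Eq. (2), with or without truncation, converges to the Ricker map*
$$z\mapsto Lze^{-z},\tag{19}$$
*with all derivatives, uniformly on compact sets of $z\ge0$ and $L>0$.*

*For fixed $L>1$ and large $r$, the parameters lie in the phase D. Nevertheless, an interval contained in $(0,1)$, on which $x=1-O(1/r)$, is mapped into its own interior.*

*For each $q\ge1$ and all sufficiently large $r$, some $L$ gives an attracting cycle of period $q$ with $x=1-O(1/r)$, within the phase D. The same holds for chaos.*

To prove the convergence, let $M$ be Poissonian with mean $\lambda$, and let $X=(M-\lambda)/r$. Summing Eq. (1) over the numbers of cooperators and defectors separately gives
$$rf=\frac{Le^{-1/2}}{r\,(1-e^{-\lambda x})}\sum_{k\ge1}\frac{(rz)^k}{k!\,k^s}H_k(z),\tag{20}$$
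$$H_k(z)=\mathbb E\left[e^{rz}\Big(1-\frac zr\Big)^M\Big(\frac{M+k}\lambda\Big)^r\right].$$

Fix $R\ge1$, and take complex $|z|\le R$ and $r\ge2R$. Then
$$rz+M\ln\Big(1-\frac zr\Big)=-zX-\Big(1+\frac Xr\Big)\Big[\frac{z^2}2+O\Big(\frac{R^3}{r}\Big)\Big],$$
$$\Big(\frac{M+k}\lambda\Big)^r=\Big(1+\frac Xr+\frac k{r^2}\Big)^r\le e^{X+k/r}.$$
The variable $X$ tends in law to a standard Gaussian. Its exponential moments, $\mathbb Ee^{tX}=\exp[r^2(e^{t/r}-1-t/r)]$, are bounded in $r$ for each real $t$. Hence $|H_k|\le Ce^k$, with $C$ depending only on $R$, and
$$H_1(z)\to e^{(1-z)^2/2-z^2/2}=e^{1/2-z}.$$

The terms with $k\ge2$ are negligible. Splitting their sum at $k=\sqrt r$ bounds it by
$$C\left[\sqrt r\,(eRr)^{\sqrt r}\,2^{-s}+r^{-s/2}e^{eRr}\right]\to0.$$
Thus $rf\to Lze^{-z}$, and the new value of $z$, which is $rf/(1+f)$, has the same limit. These functions are analytic and uniformly bounded, so Vitali's theorem gives convergence with all derivatives. The truncation is inactive, since $f<1$ implies $N_{\rm D}<N_{\max}$.

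The slope of Eq. (2) at $x=0$ is $N_{\max}e^{-\lambda}$, which tends to zero because $\ln N_{\max}=O(r\ln r)$. The slope at $x=1$ tends to $L$. For $L>1$ we are therefore in the phase D.

Choose $z_+>L/e$, and then $z_->0$ so small that $Le^{-z_-}>1$ and $z_-<Lz_+e^{-z_+}$. Equation (19) sends $[z_-,z_+]$ into its interior, and so does the exact map for large $r$.

For the cycles, denote the Ricker map by $g$. Its critical point is $\xi_0=1$. At $L=e$ this is an attracting fixed point. For $L\ge3$ we have $g(1)>1$, and we define the preimages $\xi_j$ as in Sec. III D, with $\xi_-=0$. They satisfy $\xi_j\ge L^{-j}$. Now
$$g^2(1)=L^2e^{-1-L/e}$$
exceeds $1$ at $L=3$ and is smaller than $L^{-j}$ for large $L$. Some $L$ therefore gives an attracting cycle of period $j+2$ through the critical point, and this cycle persists for large $r$.

For chaos, note that $2g'g'''-3(g'')^2=-L^2e^{-2z}(z^2-4z+6)<0$. For $8\le L\le30$, the fixed point $z^*=\ln L$ has slope $1-\ln L<-1$. At $L=8$ we find $g^3(1)\simeq2.87>z^*$, and at $L=30$ we find $g^3(1)\simeq0.16<z^*$. These strict inequalities persist for large $r$.

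The exact map, which we again call $g$, thus satisfies $g^3(\xi_0)=z^*$ for some $L\in(8,30)$. Since $g(\xi_0)>z^*>\xi_0$, the point $g^2(\xi_0)$ is the preimage of $z^*$ to the left of $\xi_0$. The interval $[g^2(\xi_0),g(\xi_0)]$ is then invariant, and its endpoints and critical point all reach $z^*$. The map is chaotic, which completes the proof of Theorem 2.

## V. CONCLUSIONS

Size diversity in transient compartments does more than permit the coexistence of cooperators and defectors. It can keep their frequencies from settling at all, even when the size distribution never changes. How far this can go is decided by $b/c$: only fixed points up to $r_*$, at most period two up to $2$, and every period, as well as chaos, above $2$. Although the size distribution provides infinitely many parameters, there is no range of $b/c$ in which, for example, period four is possible and period three is not.

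The two sizes in our examples have different roles. Single founders preserve cooperators when defectors are too common for a large compartment to avoid them. Large compartments give defectors an output proportional to $k^{1-b/c}$, so that fewer defectors leave more descendants. When this effect is strong enough, a scarcity of defectors in one cycle produces an excess in the next.

The convergence results hold for all parameters in the stated ranges, whereas the oscillating examples are asymptotic. They use large compartments and, for $b/c>2$, very rare single founders. Theorem 2 requires a very large $N_{\max}$ and makes no claim about the case $N_{\max}=100$ displayed in Ref. [8]. It would be useful to know the smallest compartments for which cycles appear.

Two variants remain open. The ceiling could be imposed on each mixed compartment rather than on their average. The examples of Theorem 1 would be unchanged, but our proof that longer periods are absent for $b/c\le2$ does not cover that rule. Also, the attractors of Theorem 2 lie close to $x=1$ and coexist with the stable state $x=0$. With finitely many compartments, sampling noise would eventually remove one of the two strategies, and it is natural to ask which one, and after how many cycles.
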